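\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\uu}[1]{\mathbb{U}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lower bounds on seller revenue in monopoly auctions with many winners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study a seller who can serve at most $k$ buyers and is free to
  turn any buyer away. Valuations are private, and may be
  multi-dimensional and arbitrarily correlated. We show that the
  optimal expected revenue is at least $1/C_k$ times the geometric
  expectation of the optimal welfare, where the best constant is
  $C_k=\log k+\log\log k+1+o(1)$. The case $k=1$, where $C_1=e$,
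  contains Tamuz's single buyer bound. For independent scalar
  valuations under a matroid constraint we find the best constant for
  every $k$, and all cases of equality. For one object and $n$ i.i.d.\
  buyers we raise the factor $1/e$ to its optimal value
  $ne^{-(1+1/2+\cdots+1/n)}$, which increases to $0.561\ldots$.
\end{abstract}

\section{Introduction}
Suppose that a monopolist has several objects to sell to a group of
buyers. She knows the joint distribution of their valuations, but not
the valuations themselves, and she runs the truthful auction that
maximizes her expected revenue. For one object and independent buyers
this auction was found by Myerson~\cite{myerson}. For several objects
and correlated buyers no comparable description is available.

One can nevertheless ask how her revenue compares with the optimal
welfare $W$, which is what she would earn if she knew the valuations.
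A comparison with the expectation of $W$ requires assumptions on the
tails, since this expectation can be infinite while the revenue is
finite. For independent scalar valuations, such comparisons were proved
by Dhangwatnotai, Roughgarden and Yan~\cite{dry} under a monotone
hazard rate, and by Kleinberg and Yuan~\cite{ky} under boundedness and
hyper-regularity conditions.

Tamuz~\cite{tamuz} observed that with one buyer and one object no
assumption is needed if one uses the {\em geometric expectation}
$\geo{W}=\exp\E{\log W}$. The revenue is then at least $\geo{W}/e$, and
only the equal revenue distributions attain this bound. Sivan,
Syrgkanis and Tamuz~\cite{sst} extended the inequality to one object
and any number of correlated buyers. To our knowledge this is the most
general bound of its kind so far.

We extend it to every market in which the seller may turn buyers away,
including combinatorial auctions with unrestricted, correlated
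valuations. The constant is governed by the maximal number $k$ of buyers
who can be served together. The best constant equals $e$ for $k=1$, and
for large $k$ it is
\[
  \log k+\log\log k+1+o(1).
\]
Up to the vanishing additive error, the worst case consists of $k$
independent equal revenue buyers who do not compete with each other.

For independent buyers with scalar valuations and a matroid constraint
of rank $k$ (for example, $k$ identical objects), we show that this
example is exactly the worst case, for every $k$, and is the only one.
Tamuz's theorem, with its equality statement, is the case of one buyer.
Finally, for $k$ identical objects and $n$ i.i.d.\ buyers who want one
object each, we find the best constant for all $n\geq k$. This
improves on~\cite{sst} already for one object: the factor
$1/e\approx0.368$ becomes about $0.446$ with two i.i.d.\ buyers, and
increases to $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's
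constant.

Logarithmic losses are familiar in revenue maximization, and our
auctions are assembled from known parts. Likhodedov and
Sandholm~\cite{ls} add random reserve prices to the
Vickrey--Clarke--Groves (VCG) auction. Balcan, Blum and
Mansour~\cite{bbm} analyze a single price by writing welfare as the
area under a demand curve. Micali and Valiant~\cite{mv} use random fees
to earn, without a prior, a logarithmic fraction of the welfare of all
buyers but the strongest. Independent equal revenue valuations are a
standard hard example~\cite{ghksw,hn}. The order of magnitude $\log k$
follows from these ideas with little effort. Most of our work goes into
finding the constant to within $o(1)$, for which we let each buyer's
fee depend on the other bids. The two exact results use Ronen's
lookahead auction~\cite{ronen}, in the form given to it for matroids by
Chawla, Fu and Karlin~\cite{cfk}.

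\section{Definitions and results}
A {\em market} has $n$ buyers and a finite, nonempty set of feasible
allocations $a=(a_1,\ldots,a_n)$. Here $a_i$ is what buyer $i$ receives,
and she is a {\em winner} if $a_i\neq\emptyset$. We always assume that
replacing any $a_i$ by $\emptyset$ preserves feasibility. The {\em rank}
of the market is the largest number of winners in a feasible allocation.
A combinatorial auction with $m$ objects, for instance, has rank
$\min\{n,m\}$.

Buyer $i$ has a private valuation $V_i(a_i)\geq0$, with
$V_i(\emptyset)=0$, and her utility is her value minus her payment. The
profile $V=(V_1,\ldots,V_n)$ has an arbitrary distribution, known to the
seller. The optimal welfare is $W=\max_a\sum_iV_i(a_i)$, and we assume
that $W>0$ almost surely.

An {\em auction} is a possibly randomized direct mechanism with
non-negative payments in which, at every profile, reporting the truth
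maximizes each buyer's expected utility and makes it non-negative. Let
$\uu{V}$ be the supremum of the expected revenue over all auctions. We
assume throughout that $\uu{V}<\infty$, as otherwise no lower bound is
needed. The proof of Theorem~\ref{thm:main}(i) shows that the positive
part of $\log W$ is then integrable, so that $\geo{W}\in[0,\infty)$ is
well defined. Logarithms are natural.

The {\em equal revenue distribution} $\Phi_c$ is the law of $cZ$, where
$\P{Z>z}=1/z$ for $z\geq1$. Let $Z_1,Z_2,\ldots$ be independent copies of
$Z$, and define
\[
  A_k=\frac{Z_1+\cdots+Z_k}{k},\qquad K_k=\geo{A_k}.
\]
Direct integration gives $K_1=e$ and $K_2=2\sqrt e$.

We begin with the general bound.

\begin{theorem}\label{thm:main}
  Let $C_k$ be the least constant such that $\uu{V}\geq\geo{W}/C_k$ for
  every market of rank at most $k$ and every distribution of valuations.
  \begin{enumerate}
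  \item[(i)] For every $k$ we have $K_k\leq C_k\leq t_ke^{1/t_k}$, where
    $t_k\geq1$ solves $t=1+\log(kt)$. In particular $C_1=e$.
  \item[(ii)] As $k\to\infty$, both $C_k$ and $K_k$ equal
    \[
      \log k+\log\log k+1+O\left(\frac{(\log\log k)^2}{\log k}\right).
    \]
  \end{enumerate}
\end{theorem}

The proof uses the VCG auction with a reserve price $p\geq0$ per winner.
Let
\[
  W(p)=\max_a\sum_{i:\,a_i\neq\emptyset}\big(V_i(a_i)-p\big),
\]
and let $W_{-i}(p)$ be the same maximum over allocations with
$a_i=\emptyset$. The latter depends only on the other buyers' valuations
$V_{-i}$. Let $a(p)$ be the first maximizer for $W(p)$ in some fixed
order, let $B(p)$ be its set of winners, and let $N(p)=|B(p)|\leq k$. The
function $W(p)$ is convex, vanishes for large $p$, and has $-N(p)$ as a
subgradient. Hence $N$ is non-increasing, and
\begin{equation}\label{eq:area}
  W(p)=\int_p^\infty N(q)\,dq,\qquad W(0)=W.
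\end{equation}
For $i\in B(p)$ put
\[
  u_i=W(p)-W_{-i}(p),\qquad \theta_i=V_i(a_i(p))-p-u_i,
\]
and let $\Theta(p)=\sum_{i\in B(p)}\theta_i$. Clearly $u_i\geq0$, and
removing $i$ from $a(p)$ shows that $\theta_i\geq0$. Summing over the
winners gives $W(p)=\Theta(p)+\sum_{i\in B(p)}u_i$.

\begin{lemma}\label{lem:fees}
  For every $p>0$,
  \begin{equation}\label{eq:reserve}
    \E{pN(p)+\Theta(p)}\leq\uu{V}.
  \end{equation}
  Furthermore, let each $m_i(t)\geq0$ be a measurable function of $t>p$
  and of $V_{-i}$, with $\int_p^\infty m_i(t)\,dt/t\leq\beta$ for a
  constant $\beta>0$. Then
  \begin{equation}\label{eq:fees}
    \E{\sum_{i\in B(p)}\int_p^{p+u_i}m_i(t)\,dt}\leq\beta\,\uu{V}.
  \end{equation}
\end{lemma}
\begin{proof}
  Choose for each buyer a fee $f_i\in[0,\infty]$ without looking at her
  report. If $i\in B(p)$ and $u_i\geq f_i$, give her $a_i(p)$ and charge
  her $p+\theta_i+f_i$. Otherwise she receives and pays nothing. The
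  resulting allocation is feasible.

  To check truthfulness, define for each $o\neq\emptyset$ that $i$ can
  receive
  \[
    \pi_i(o)=p+W_{-i}(p)-\max_{a:\,a_i=o}\
    \sum_{j\neq i:\,a_j\neq\emptyset}\big(V_j(a_j)-p\big).
  \]
  This does not depend on $V_i$. If $i\in B(p)$, then $V_i(o)-\pi_i(o)$
  is maximized at $o=a_i(p)$, where it equals $u_i$, and so
  $\pi_i(a_i(p))=p+\theta_i$. If $i\notin B(p)$, then
  $V_i(o)-\pi_i(o)\leq0$ for all $o$. Each buyer therefore gets a best
  option from the menu that offers each $o$ at price $\pi_i(o)+f_i$, and
  $\emptyset$ for free.

  Zero fees yield Eq.~\ref{eq:reserve}. For Eq.~\ref{eq:fees}, draw
  $p+f_i$ with density $m_i(t)/(\beta t)$ on $(p,\infty)$, and let
  $f_i=\infty$ with the remaining probability. A buyer $i\in B(p)$ pays
  at least $p+f_i$ whenever $p+f_i\leq p+u_i$.
\end{proof}

In the next two proofs we write $R=\uu{V}$ and $\eps=R/k$. By
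Eq.~\ref{eq:reserve},
\begin{equation}\label{eq:demand}
  \E{N(p)}\leq\min\{k,R/p\}.
\end{equation}
In particular $R>0$, and by rescaling the valuations we may give $R$ any
positive value.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  The function $g(w)=\int_0^w\min\{1,1/p\}\,dp$ is subadditive, and
  $g(w)\geq1+\log w$. Let $w_j$ be the length of the interval
  $\{p:N(p)\geq j\}$. Then $W=w_1+\cdots+w_k$ by Eq.~\ref{eq:area}, and so
  \[
    1+\log W\leq\sum_{j=1}^kg(w_j)=\int_0^\infty N(p)\min\{1,1/p\}\,dp.
  \]
  Scale so that $R=1/t_k$, which makes $\eps\leq1$. Taking expectations
  and using Eq.~\ref{eq:demand},
  \[
    1+\E{\log W}\leq k\eps+R\log(1/\eps)+R
    =\frac{2+\log(kt_k)}{t_k}=1+\frac1{t_k}.
  \]
  Thus $\geo{W}/R\leq t_ke^{1/t_k}$.

  For the other inequality, take $k$ buyers who can all be served, with
  values $Z_1,\ldots,Z_k$ for service. No auction earns more from a
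  single buyer with a scalar value than posted prices do
  (\cite{myerson}; see also~\cite{hn}). Conditioning on the other
  values, we see that each buyer pays at most $1$ in expectation. Hence
  $\uu{V}=k$, while $\geo{W}=kK_k$.
\end{proof}

The upper bound in (i) is $\log k+\log\log k+2+o(1)$. The step
$1+\log W\leq\sum_jg(w_j)$ is wasteful when one high value comes on top
of many low ones, as happens in the equal revenue example. To remove the
extra unit, we let the seller infer from the other bids whether the low
values contribute their usual share of the welfare. When they may not,
she shifts probability from low fees to high ones.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  Let $L=\log k$ be large. All implied constants are absolute. As
  $K_k\leq C_k$, it suffices to bound $C_k$ from above (Steps 1--4) and
  $K_k$ from below (Step 5). Scale so that $R=1/(L+\log L+1)$, and let
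  $\eta=1/L$.

  \medskip\noindent{\em Step 1: the reserve price.}
  For $p\geq\eps$ let
  \[
    \Gamma(p)=R\big(1+\log(p/\eps)\big)-\int_0^p\E{N(q)}dq.
  \]
  By Eq.~\ref{eq:demand} we have $\Gamma\geq0$. By Eq.~\ref{eq:reserve},
  $p\Gamma'(p)=R-p\E{N(p)}\geq\E{\Theta(p)}$ for almost every $p$. Hence
  \[
    \int_\eps^{L\eps}\big(\E{\Theta(p)}-\Gamma(p)\big)\frac{dp}{p^2}
    \leq\frac{\Gamma(L\eps)}{L\eps}-\frac{\Gamma(\eps)}{\eps}
    \leq\frac{R(1+\log L)}{L\eps}.
  \]
  Since $\int_\eps^{L\eps}dp/p^2=(L-1)/(L\eps)$, some $p\in[\eps,L\eps]$
  satisfies $\E{\Theta(p)}-\Gamma(p)\leq R(1+\log L)/(L-1)$. Fix this $p$,
  and note that $p\leq1/k<\eta$. With $s=W-W(p)$ and $\Theta=\Theta(p)$,
  Eq.~\ref{eq:area} gives
  \begin{equation}\label{eq:low}
    \E{s+\Theta}\leq R\big(1+\log(p/\eps)\big)
    +O\left(\frac{\log L}{L^2}\right).
  \end{equation}

  We will need the error term
  \[
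    \xi=s+\eta+\min\{1,W(\eta)\}.
  \]
  As $N$ is non-increasing and integer valued,
  $\min\{1,W(\eta)\}\leq\int_\eta^{1+\eta}N(q)\,dq$. Therefore, by
  Eq.~\ref{eq:demand},
  \begin{equation}\label{eq:xi}
    \E{\xi}\leq R(1+\log L)+\eta+R\log(1+L)=O\left(\frac{\log L}{L}\right).
  \end{equation}

  \medskip\noindent{\em Step 2: what the other bids reveal.}
  For $i\in B(p)$ split $u_i=x_i+y_i$, where $x_i=(p+u_i-\eta)^+$, so
  that $0\leq y_i\leq\eta$. Let $x=\sum_ix_i$ and $y=\sum_iy_i$, and put
  \[
    b=s+\Theta+y,\qquad \delta=(1-b)^+,\qquad D=\min\{1,\delta+\xi\}.
  \]
  Then $W=b+x$. The shortfall $\delta$ depends on all the bids, but it
  is approximated by
  \[
    d_i=\min\big\{1,\ (1-W_{-i}(p))^++W_{-i}(\eta)\big\},
  \]
  which depends only on $V_{-i}$. Precisely, we claim that
  \begin{equation}\label{eq:sandwich}
    \delta\leq d_i\leq D\qquad\text{for all }i\in B(p).
  \end{equation}
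  Remove from $a(p)$ buyer $i$ and all buyers $j$ with $x_j=0$. Since
  $V_j(a_j(p))\geq p+u_j$, the remaining allocation shows that
  $W_{-i}(\eta)\geq x-x_i$. Also
  $W_{-i}(p)=W-s-u_i=b+(x-x_i)-s-y_i$, and therefore
  \[
    b-s-\eta\ \leq\ W_{-i}(p)\ \leq\ b+W_{-i}(\eta).
  \]
  The right inequality and $\delta\leq1$ give $\delta\leq d_i$. The left
  inequality and $W_{-i}(\eta)\leq W(\eta)$ give $d_i\leq D$.

  \medskip\noindent{\em Step 3: the fees.}
  Let
  \[
    J=\int_\eta^\infty\frac{dt}{t(1+t-\eta)}=\frac{\log(1/\eta)}{1-\eta},
    \qquad \tau=\frac{2J}{\log(\eta/p)}.
  \]
  Since $\log(\eta/p)\geq L-\log L$, we have $\tau=O(\log L/L)$, and we
  may assume that $\tau\leq1/2$. Define
  \[
    m_i(t)=\begin{cases}
      1-\tau d_i & p<t\leq\eta,\\[1mm]
      \dfrac{1}{1+t-\eta}+\dfrac{2d_i}{(1+t-\eta)^2} & t>\eta.
    \end{cases}
  \]
  By the choice of $\tau$,
  \[
    \int_p^\infty m_i(t)\frac{dt}{t}
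    \leq(1-\tau d_i)\log(\eta/p)+J+2d_iJ=\log(\eta/p)+J.
  \]
  For $i\in B(p)$,
  \[
    \int_p^{p+u_i}m_i(t)\,dt
    =(1-\tau d_i)y_i+\log(1+x_i)+\frac{2d_ix_i}{1+x_i}.
  \]
  Sum this over $i\in B(p)$, using Eq.~\ref{eq:sandwich}, the inequality
  $y\leq b$, and the subadditivity of $\log(1+x)$ and of $x/(1+x)$.
  Lemma~\ref{lem:fees} then yields
  \begin{equation}\label{eq:high}
    \E{y-\tau Db+\log(1+x)+\frac{2\delta x}{1+x}}
    \leq R\big(\log(\eta/p)+J\big).
  \end{equation}

  \medskip\noindent{\em Step 4: comparison with $\log W$.}
  We claim that whenever $W>0$,
  \begin{equation}\label{eq:pointwise}
    1+\log W\leq(1-\tau D)b+\log(1+x)+\frac{2\delta x}{1+x}+\tau\xi+\tau^2.
  \end{equation}
  Suppose first that $b\geq1$, so that $\delta=0$ and $D\leq\xi$. Then
  $\log W\leq\log b+\log(1+x)$, and since $\tau D\leq\tau\leq1/2$,
  \[
    1+\log b\leq(1-\tau D)b-\log(1-\tau D)\leq(1-\tau D)b+\tau\xi+\tau^2.
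  \]
  Suppose next that $b=1-\delta<1$, and let $z=x/(1+x)$. Then
  $W=(1+x)(1-\delta(1-z))$. From $\log(1-w)\leq-w-w^2/2$ and
  $(1-z)^2\geq1-2z$ we get
  \begin{align*}
    1+\log W&\leq1+\log(1+x)-\delta(1-z)-\tfrac12\delta^2(1-2z)\\
    &\leq b+\log(1+x)+2\delta z-\tfrac12\delta^2.
  \end{align*}
  Eq.~\ref{eq:pointwise} follows, because
  $\tau Db\leq\tau\delta+\tau\xi\leq\frac12\delta^2+\frac12\tau^2+\tau\xi$.

  Now take expectations in Eq.~\ref{eq:pointwise}, recalling that
  $b=s+\Theta+y$. By Eqs.~\ref{eq:low}, \ref{eq:xi} and~\ref{eq:high},
  \[
    1+\E{\log W}\leq R\big(1+\log(\eta/\eps)+J\big)
    +O\left(\frac{\log^2L}{L^2}\right).
  \]
  Moreover,
  \[
    1+\log(\eta/\eps)+J=1+L+\log\frac1R+\frac{\log L}{L-1}
    =\frac1R+O\left(\frac{\log L}{L}\right).
  \]
  Hence $\E{\log W}\leq O(\log^2L/L^2)$, and so
  \[
    \frac{\geo{W}}{R}\leq L+\log L+1+O\left(\frac{\log^2L}{L}\right).
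  \]

  \medskip\noindent{\em Step 5: the size of $K_k$.}
  Let $\psi(c)=-\log\E{e^{-cZ}}$, an increasing bijection of
  $(0,\infty)$. Let $X$ be a standard exponential variable independent of
  $A_k$, and let $Y=X/(kA_k)$. Then $\P{Y>c}=e^{-k\psi(c)}$, so that
  $X'=k\psi(Y)$ is also standard exponential. Since
  $\E{\log X}=\E{\log X'}=-\gamma$,
  \begin{equation}\label{eq:laplace}
    \log K_k=\E{\log\frac{\psi(Y)}{Y}},\qquad
    \E{\log Y}=-\gamma-L-\log K_k.
  \end{equation}
  We use the classical formula for the exponential integral,
  \begin{equation}\label{eq:expint}
    \E{Ze^{-cZ}}=\int_1^\infty\frac{e^{-cz}}{z}\,dz
    =-\gamma-\log c+\int_0^c\frac{1-e^{-t}}{t}\,dt.
  \end{equation}
  Integrating it gives $\psi(c)\geq1-\E{e^{-cZ}}\geq c(1-\gamma-\log c)$.
  Also $\psi(c)\geq c$, as $Z\geq1$. Setting $\mu=1+L+\log K_k$ and
  $\Delta=\E{\log Y}-\log Y$, we obtain from Eq.~\ref{eq:laplace}
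  \[
    \log K_k\geq\E{\log\max\{1,\mu+\Delta\}}.
  \]

  The variable $\Delta$ has mean zero, and its variance is bounded
  uniformly in $k$. Indeed, $c\psi'(c)/\psi(c)$ is continuous and
  positive. It tends to $1$ as $c\to0$, since $\psi'(c)\sim\log(1/c)$ by
  Eq.~\ref{eq:expint}. It is at least $1/3$ for $c\geq1$, since
  $\psi'\geq1$ and $\psi(c)\leq2c+\log2$. It is therefore bounded away
  from zero, and so $\log Y$ is a Lipschitz function of $\log X'$, with a
  constant independent of $k$. The claim follows, as $\log X'$ has
  finite variance.

  Finally, since $\mu\geq2$,
  \[
    \log\max\{1,\mu+\Delta\}\geq\log\mu+\frac\Delta\mu
    -4\,\frac{\Delta^2}{\mu^2}\log\mu.
  \]
  For $\Delta\geq-\mu/2$ this follows from $\log(1+w)\geq w-w^2$, and for
  smaller $\Delta$ the right side is negative. Taking expectations gives
  $\log K_k\geq\log\mu-O(\log\mu/\mu^2)$, and hence
  \[
    K_k\geq1+L+\log K_k-O\left(\frac{\log L}{L}\right).
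  \]
  In particular $K_k\geq L$ for large $k$. Substituting this on the right
  gives $K_k\geq L+\log L+1-O(\log L/L)$.
\end{proof}

For $k\geq2$ the constant $C_k$ is strictly larger than $K_k$. By the
inequality of arithmetic and geometric means $K_k>e$, so we can pick
$1<\lambda<K_k/e$. Let $q=\P{A_k\leq\lambda}>0$, and condition the
example in the proof of (i) on the event $A_k>\lambda$. As payments are
non-negative, the optimal revenue grows by a factor of at most
$1/(1-q)$. The geometric expectation of the welfare grows by a factor of
at least $(K_k/\lambda)^{q/(1-q)}>e^{q/(1-q)}\geq1/(1-q)$.

That example is correlated. We now describe a class of markets in which
independence makes $K_k$ the exact constant. In a {\em matroid market}
each buyer is either served or not, her valuation is a number $V_i$, and
the feasible sets of winners are the independent sets of a matroid. We
discard buyers who belong to no feasible set.

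\begin{theorem}\label{thm:matroid}
  In a matroid market of rank $k$ with $n$ independent positive
  valuations,
  \[
    \uu{V}\geq\frac{\geo{W}}{K_k}.
  \]
  Equality holds if and only if $n=k$ and all the valuations have the
  same equal revenue distribution.
\end{theorem}
\begin{proof}
  Rank the buyers by decreasing value, breaking ties by index, and let
  $B$ be the greedy basis, so that $W=\sum_{i\in B}V_i$. We use two
  standard facts~\cite{oxley}. First, $i\in B$ if and only if $i$ is not
  spanned by the buyers ranked above her. So $i\in B$ exactly when $V_i$
  lies in a nonempty upper ray $S_i$ determined by $V_{-i}$. Second, a
  basis $I$ equals $B$ if and only if every $i\in I$ is ranked above all
  her {\em rivals}, meaning the buyers $j\notin I$ for which $I-i+j$ is a
  basis.

  When $B=I$ and $i\in I$, the ray $S_i$ consists of the values that rank
  $i$ above her rivals. Indeed, any such value leaves $B$ unchanged. If
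  instead $i$ drops below a rival $j$, consider the circuit in $I+j$. It
  contains $i$, and $j$ is a rival of all its members in $I$. So $i$ is
  now its lowest ranked member, and is not selected.

  Let $\mathcal F$ be the $\sigma$-algebra generated by $B$ and the values
  of the buyers outside $B$. Given the values outside $I$, the event
  $B=I$ is a product of conditions on the individual values in $I$.
  Hence, given $\mathcal F$, the values $V_i$ with $i\in B$ are
  independent and have laws $F_i(\,\cdot\mid S_i)$, where $F_i$ is the law
  of $V_i$. When $F_i(S_i)>0$, let
  \[
    r_i=\sup_{p>0}\ p\,F_i\big([p,\infty)\mid S_i\big),
  \]
  and let $\rho=\sum_{i\in B}r_i$. The terms of this sum are determined
  by $\mathcal F$.

  The seller can choose a rational price $p_i$, as a function of
  $V_{-i}$, that comes arbitrarily close to this supremum. She serves $i$
  if $V_i\in S_i$ and $V_i\geq p_i$, and charges $\max\{p_i,\inf S_i\}$.
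  This is the lookahead auction of~\cite{ronen,cfk}. It is truthful and
  feasible, so
  \[
    \uu{V}\geq\sum_i\E{F_i(S_i)\,r_i}=\E{\rho}.
  \]

  Take the $Z_i$ independent of $V$. Given $\mathcal F$, the value of
  $i\in B$ is at least $p$ with probability at most $r_i/p$, and so is
  stochastically dominated by $r_iZ_i$. Therefore
  \begin{equation}\label{eq:conditional}
    \E{\log W\mid\mathcal F}
    \leq\mathbb E\Big[\log\sum_{i\in B}r_iZ_i\ \Big|\ \mathcal F\Big]
    \leq\log\rho+\log K_k.
  \end{equation}
  The second inequality holds because the middle expression is a
  symmetric, strictly concave function of the $k$ numbers $r_i$, which
  for a given sum is maximized when they are equal. By Jensen's
  inequality, $\geo{W}\leq K_k\E{\rho}\leq K_k\uu{V}$.

  Suppose that equality holds, and let $c=\uu{V}/k$. Then almost surely
  $\rho=kc$ and both inequalities in Eq.~\ref{eq:conditional} are tight.
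  So $r_i=c$ and $F_i(\,\cdot\mid S_i)=\Phi_c$ for all $i\in B$. Let $I$ be
  the set of buyers who belong to $B$ with positive probability. For
  $i\in I$ the law $F_i$ has unbounded support, so $F_i(S_i)$ is always
  positive. It follows that $F_i(\,\cdot\mid S_i)=\Phi_c$ for almost every
  $V_{-i}$, which forces $S_i$ to equal $(c,\infty)$ up to an $F_i$-null
  set. Thus $B=\{i\in I:V_i>c\}$ almost surely.

  The size of $B$ is always $k$, and a sum of independent indicators is
  constant only if each of them is. Hence $|I|=k$, and $F_i=\Phi_c$ for
  all $i\in I$. If there were a buyer $j\notin I$, the seller could offer
  the price $2c$ to each member of $I$, earning $kc$, and offer a small
  positive price to $j$ when they all decline. This would earn more than
  $\uu{V}$, so $n=k$. The converse was shown in the proof of
  Theorem~\ref{thm:main}(i).
\end{proof}

Extra buyers do not improve the constant in Theorem~\ref{thm:matroid},
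since their values may be negligible. When the buyers are identically
distributed and compete for identical objects, each extra buyer does
improve it. Write $H_n=1+1/2+\cdots+1/n$.

\begin{theorem}\label{thm:iid}
  Let $k$ identical objects be sold to $n\geq k$ buyers who want one
  object each and have i.i.d.\ positive valuations. Then
  \[
    \uu{V}\geq\frac{ne^{-H_n}}{ke^{-H_k}}\cdot\frac{\geo{W}}{K_k},
  \]
  with equality if and only if the common law is an equal revenue
  distribution. In particular, for one object
  $\uu{V}\geq ne^{-H_n}\,\geo{\max_iV_i}$.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:matroid} we may assume that $n>k$. Let $F$ be the
  common law, and for $q,t\in(0,1)$ let
  \[
    v(q)=\max\{p:F([p,\infty))\geq q\},\qquad r(t)=\sup_{q\leq t}q\,v(q).
  \]
  The seller draws independent uniform $\omega_i\in[0,1]$ and converts the
  bids to quantiles $Q_i=F((V_i,\infty))+\omega_iF(\{V_i\})$. These are
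  independent and uniform, and $V_i=v(Q_i)$ almost surely.

  Let $T_i$ be the $k$th smallest quantile among the buyers other than
  $i$. The seller picks $q_i\leq T_i$, as a function of $T_i$, with
  $q_iv(q_i)$ arbitrarily close to $r(T_i)$, and serves $i$ if $Q_i<q_i$.
  At most $k$ buyers are served. Since $Q_i$ is non-increasing in the bid,
  charging each winner the infimum of her winning bids is truthful. A bid
  below $v(q_i)$ has quantile at least $q_i$, so this charge is at least
  $v(q_i)$. Hence
  \[
    \uu{V}\geq n\,\E{r(T_1)}.
  \]

  Let $Q_{(1)}<\cdots<Q_{(n)}$ be the ordered quantiles, and let
  $M=\sum_{j\leq k}1/Q_{(j)}$. As $Q_{(k)}\leq T_1$,
  \begin{equation}\label{eq:iid}
    W=\sum_{j\leq k}v(Q_{(j)})\leq r(T_1)\,M.
  \end{equation}
  Given $Q_{(k+1)}$, the ratios $Q_{(k+1)}/Q_{(j)}$ with $j\leq k$ are
  distributed as $Z_1,\ldots,Z_k$ in decreasing order. Also
  $\E{\log Q_{(k+1)}}=H_k-H_n$, since $Q_{(k+1)}$ has the
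  $\mathrm{Beta}(k+1,n-k)$ law. Thus $\geo{M}=kK_ke^{H_n-H_k}$. The
  geometric expectation is multiplicative even for dependent factors, so
  \[
    \geo{W}\leq\geo{r(T_1)}\geo{M}\leq\E{r(T_1)}\geo{M}
    \leq\frac{\uu{V}}{n}\,kK_ke^{H_n-H_k}.
  \]

  If equality holds, then $r(T_1)$ is almost surely a constant $c$, and
  Eq.~\ref{eq:iid} is almost surely tight. So $v(q)=c/q$ for almost every
  $q$, that is, $F=\Phi_c$. Conversely, if $F=\Phi_c$, then $W=cM$ and the
  bound reads $\uu{V}\geq nc$. As in the proof of
  Theorem~\ref{thm:main}(i), no buyer pays more than $c$ in expectation,
  so equality holds.
\end{proof}

The sequence $ne^{-H_n}$ is strictly increasing, because
$\log(1+1/n)>1/(n+1)$. It starts at $1/e$ and converges to $e^{-\gamma}$.

\section{Open questions}
We have not determined $C_k$ exactly for any $k\geq2$. For $k=2$ our
bounds give $3.29<C_2<3.90$. We do not know whether multi-dimensional
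valuations make the worst case any worse than correlated scalar ones, or
how fast $C_k-K_k$ really tends to zero.

It would also be interesting to know whether the inequality of
Theorem~\ref{thm:matroid} holds for independent buyers in every market of
rank $k$. By Theorem~\ref{thm:main} it holds with $K_k+o(1)$ in place of
$K_k$. Our exact argument does not extend, because without the matroid
structure the winners' values need not remain independent once the set of
winners is known.

\begin{thebibliography}{99}
\bibitem{bbm} M.-F. Balcan, A. Blum, Y. Mansour, Item pricing for revenue
  maximization, in: ACM Conference on Electronic Commerce, 2008.
\bibitem{cfk} S. Chawla, H. Fu, A. Karlin, Approximate revenue
  maximization in interdependent value settings, in: ACM Conference on
  Economics and Computation, 2014. arXiv:1408.4424.
\bibitem{dry} P. Dhangwatnotai, T. Roughgarden, Q. Yan, Revenue
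  maximization with a single sample, in: ACM Conference on Electronic
  Commerce, 2010.
\bibitem{ghksw} A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright,
  Competitive auctions, Games and Economic Behavior 55 (2006).
\bibitem{hn} S. Hart, N. Nisan, Approximate revenue maximization with
  multiple items, Journal of Economic Theory 172 (2017). arXiv:1204.1846.
\bibitem{ky} R. Kleinberg, Y. Yuan, On the ratio of revenue to welfare in
  single-parameter mechanism design, in: ACM Conference on Electronic
  Commerce, 2013. arXiv:1305.0534.
\bibitem{ls} A. Likhodedov, T. Sandholm, Approximating revenue-maximizing
  combinatorial auctions, in: AAAI, 2005.
\bibitem{mv} S. Micali, P. Valiant, Resilient mechanisms for truly
  combinatorial auctions, manuscript, 2008.
\bibitem{myerson} R. Myerson, Optimal auction design, Mathematics of
  Operations Research 6 (1981).
\bibitem{oxley} J. Oxley, Matroid Theory, 2nd edition, Oxford University
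  Press, 2011.
\bibitem{ronen} A. Ronen, On approximating optimal auctions, in: ACM
  Conference on Electronic Commerce, 2001.
\bibitem{sst} B. Sivan, V. Syrgkanis, O. Tamuz, Lower bounds on revenue of
  approximately optimal auctions, in: Workshop on Internet and Network
  Economics, 2012. arXiv:1210.0275.
\bibitem{tamuz} O. Tamuz, A lower bound on seller revenue in single buyer
  monopoly auctions, Operations Research Letters 41 (2013).
  arXiv:1204.5551.
\end{thebibliography}

\end{document}
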